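# Machine Unlearning from Samples and Likelihoods: The Exact Leakage–Utility Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does it cost to unlearn a feature when the data distribution must itself be learned? For a known distribution, Xu and Strohmer showed that no information need be lost: the Wasserstein barycenter representation is independent of the feature and, together with the feature, determines the data. We find exactly how much of this guarantee survives in dimension $d$ for an algorithm with $n$ samples and $q\ge1$ likelihood evaluations.

Let $h(\tau)=\mathbb E\log(1+\mathrm{Poisson}(\tau))$. For a feature with $k$ equally likely values and $nq=o(2^d/d^2)$, the worst-case Pareto frontier between leakage and lost information converges to the curve
$$\big(\log k+h(\tau)-h(k\tau),\ h(\tau)\big),\qquad \tau>0.$$
A hashing scheme attains this curve with no samples and one evaluation. The frontier collapses to the origin once $nq\gg2^d$.

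For subexponential budgets, leakage $\mu$ limits the worst-case fraction of explained variance to $2k\mu/(k-1)$ in feature unlearning, and to $8\mu/\alpha^2$ in marginal data unlearning with forget fraction $\alpha$. Both constants are optimal. The main step is an extremal result: on random codebooks, no channel improves on random binning.

## 1 Introduction

Xu and Strohmer [1] treat unlearning as a trade-off between a utility cost and a mutual-information penalty, with weights $1-\lambda$ and $\lambda$. They study two tasks.

- **Feature unlearning.** A release $S=f(X,Z)$ should have small leakage $I(S;Z)$ about a feature $Z$. Utility is *lifted*: it measures how well a target $Y$ can be predicted from the pair $(S,Z)$.
- **Marginal data unlearning.** A release $S=f(X)$ should have almost the same law whether or not a forget distribution is mixed into the retain distribution. Utility is measured on the retain distribution.

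Their analytic solution removes the trade-off from the first task. If the laws of $X$ given $Z$ are absolutely continuous with finite second moments, the barycentric representation $\bar X$ satisfies $\bar X\perp Z$ and $\sigma(\bar X,Z)=\sigma(X,Z)$ [1, Lemma 4.2 and Theorem 4.3]. Constructing $\bar X$ uses the entire distribution, however, while their algorithms see only data. Their third open problem asks how far information-theoretic regularization can replace explicit matching in high dimensions. This suggests the following question.

**Problem statement.**

> *Which combinations of leakage and utility can any algorithm guarantee, if it sees the distribution only through samples and likelihood evaluations?*

### 1.1 Paper organization and contribution

- **An exact frontier.** Theorem 4.1 determines the limiting minimax value of the regularized objective with conditional-entropy cost, for every $\lambda$. For $\lambda\le1/k$, releasing the raw data is optimal. In particular, a learner that loses no information must, on some distribution, leak essentially all of the feature.
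- **Sharp limits for squared loss.** The entropy and energy utilities share an optimizer in [1], but they behave very differently for learners. Small leakage $\mu$ costs only about $\log(1/\mu)$ nats, yet leaves only an $O(\mu)$ fraction of the variance explained. Theorems 4.2 and 4.3 give the optimal constants for both unlearning tasks.
- **A matching algorithm.** Algorithm 1 attains the frontier on every distribution with a single likelihood evaluation.
- **The range of validity.** Proposition 4.1 treats the budgets on either side, which gives the following picture as $d\to\infty$.

| Access to the distribution | Worst-case leakage–entropy frontier |
|---|---|
| $q=0$ and $n=2^{o(d)}$ | Randomize between releasing everything and nothing |
| $q\ge1$ and $nq=o(2^d/d^2)$ | The Poisson curve |
| $nq/2^d\to\infty$ | No leakage and no loss |

**Organization.** Section 2 defines the model. Section 3 reduces it to a one-dimensional extremal problem and solves that problem. Section 4 gives the main theorems and Section 5 the algorithms. Supporting proofs are in the appendices.

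### 1.2 Related work

**Feature unlearning and perfect privacy.** Besides [1], Chowdhury et al. [2] and Rassouli and Gündüz [3] study optimal erasure for a known distribution. Finite-sample results include barycentric post-processing of a scalar predictor [4] and label-complexity bounds for erasers that remove estimated directions [5]. Our lower bounds place no restriction on the eraser or its output space.

**Data unlearning.** Recent lower bounds [6, 7] concern closeness to a retrained model. Ours concern the output-level criterion of [1].

**Extraction and random binning.** Radhakrishnan and Ta-Shma [8] showed that extractors with total variation error $\varepsilon$ lose $2\log_2(1/\varepsilon)-O(1)$ bits. Agrawal [9] obtained loss $\log_2(1/\varepsilon)+O(1)$ for KL error. These are the closest precedents for the logarithmic end of our curve, and they leave additive constants undetermined. Hayashi [10] proved a trade-off between decodability and uniformity for fixed-length source codes. Also known are the exact error of random binning [11], the exact soft-covering exponent of a given channel [12], and sharp one-shot extraction bounds [13]. To our knowledge, the exact trade-off between leakage and conditional entropy over all channels has not been determined before.

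**Techniques.** Random binning is classical [14], and our Poisson version is in the spirit of the Poisson functional representation [15]. Integral representations of the logarithm are a known tool for computing entropies [16]. The comparison in Lemma 3.3 is a sign-change argument in the tradition of Karlin and Novikoff [17].

### 1.3 Tools and notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $H_2$ is binary entropy. We set $0\log0=0/0=0$.

**An entropy integral.** If $x_1,\dots,x_m\ge0$ have sum $x$, then
$$x\log x-\sum_ix_i\log x_i=\int_0^\infty\Big[\sum_i(1-e^{-tx_i})-(1-e^{-tx})\Big]\frac{dt}{t^2}.\tag{1}$$
The integrand is nonnegative. Integration by parts turns the right side into $\sum_ix_i\int_0^\infty(e^{-tx_i}-e^{-tx})\,dt/t$, which is $\sum_ix_i\log(x/x_i)$ by Frullani's formula.

**Coupling.** Let $A,A'$ be discrete, with $A$ taking at most $m$ values. If $\mathbb P((A,O)\ne(A',O'))\le\eta\le\frac12$, then
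$$H(A\mid O)\le H(A'\mid O')+H_2(\eta)+\eta\log m.\tag{2}$$
Indeed, let $F$ indicate disagreement. Then $H(A\mid O)\le H(F)+H(A\mid O,F)$. The event $F=1$ contributes at most $\eta\log m$ to the last term, and $F=0$ contributes at most $H(A'\mid O',F)\le H(A'\mid O')$.

**Jensen–Shannon divergence.** For laws with densities $f,g$, we have $\mathrm{JS}=\int j(f,g)$, where
$$j(x,y)=\frac x2\log\frac{2x}{x+y}+\frac y2\log\frac{2y}{x+y}=\frac{x+y}4\sum_{i\ge1}\frac{\delta^{2i}}{i(2i-1)},\qquad\delta=\frac{x-y}{x+y}.$$
The coefficients of the series sum to $2\log 2<2$, so
$$\frac{(x-y)^2}{4(x+y)}\le j(x,y)\le(1+\delta^2)\frac{(x-y)^2}{4(x+y)}\le|x-y|.\tag{3}$$

We also use Prékopa's theorem that marginals of log-concave functions are log-concave [18].

## 2 Unlearning Model, Definitions, & Justifications

### 2.1 Feature unlearning

Fix $k\ge2$. An *instance* $P$ is a law of $(X,Z)$ in which $Z$ is uniform on $[k]$ and each $P_z=\mathcal L(X\mid Z=z)$ has a density on $[-1,1]^d$. The target is the binarized record $Y=\operatorname{sign}(X)\in\{\pm1\}^d$. We call the set of $x$ with a given sign vector a *cell*, and write $p_z(y)=\mathbb P(Y=y\mid Z=z)$.

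A *likelihood query* at $x$ returns, for every $z$, the density of $P_z$ at $x$ and the cell probability $p_z(\operatorname{sign}x)$.

**Definition 2.1 (Learner).** An $(n,q)$-learner receives $n\ge1$ independent samples from each $P_z$, makes at most $q$ adaptive queries, and outputs a model $\theta$. On a fresh input $(X,Z)\sim P$, the model makes at most $q$ further queries and releases $S$. Both stages may be randomized, and their outputs lie in arbitrary standard Borel spaces.

Time and memory are unrestricted, and the query limits hold whatever answers are returned. The algorithms of [1] use no queries, so all our lower bounds apply to them.

**Definition 2.2 (Leakage and utility).** The leakage, entropy loss and explained energy of a learner on $P$ are
$$\mathsf I=I(S;Z\mid\theta),\qquad \mathsf H=H(Y\mid S,Z,\theta),\qquad \mathsf R=\frac1d\,\mathbb E\big|\mathbb E(Y\mid S,Z,\theta)\big|^2.$$

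These are the population criteria of [1] for the deployed model, averaged over training. The least mean squared error per coordinate of $Y$ is $1-\mathsf R$. The barycenter achieves $(\mathsf I,\mathsf H,\mathsf R)=(0,0,1)$ on every instance.

### 2.2 Data unlearning

Take two groups, retain ($r$) and forget ($u$), and a mixing fraction $\alpha\in(0,1]$. A learner is *blind* if its model is given $X$ but not the group. Let $Q^r,Q^u$ be the output laws of the model under $P_r,P_u$. The marginal leakage of [1, Definition 2.5], with the balanced auditing prior, is
$$\mathsf I_\alpha=\mathbb E_\theta\,\mathrm{JS}\big(Q^r,\ (1-\alpha)Q^r+\alpha Q^u\big).$$
Equivalently, it is the information that $S$ carries, given $\theta$, about a fair bit that selects between $P_r$ and the mixture. We write $\mathsf R^r$ for the explained energy conditional on $Z=r$.

## 3 Information Theoretic Lower Bound Framework

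### 3.1 From learners to channels

Fix $K\ge2$. Draw codewords $c_{z,j}$, for $z\in[k]$ and $j\in[K+n]$, independently and uniformly from $\{\pm1\}^d$. In the instance $P^c$, a point of group $z$ is uniform on the cell of a uniformly chosen codeword of that group. A bar, as in $\bar{\mathsf I}$, denotes the average of a criterion over these instances.

We compare learning with a simpler *channel experiment*, which uses only the codewords with $j\le K$. A channel is a family of laws $Q_z(\cdot\mid y)$. Draw $(Z,J)$ uniformly from $[k]\times[K]$, draw $S\sim Q_Z(\cdot\mid c_{Z,J})$, and put
$$I_*=I(S;Z\mid c),\qquad H_*=H(J\mid S,Z,c),\qquad R_*=\mathbb E\sum_j\mathbb P(J=j\mid S,Z,c)^2.$$
For a random channel independent of these codewords, we average the three quantities over the channel. For two groups, define $I_{\alpha*}$ and $R^r_*$ as in Section 2.2.

**Lemma 3.1 (A learner acts as a channel).** *Suppose $\eta:=n/K+(2q+1)kK2^{-d}\le\frac12$, and let $\varepsilon=H_2(\eta)+\eta\log(kK)$. For every $(n,q)$-learner there is a random channel with*
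$$I_*\le\bar{\mathsf I}+\varepsilon,\qquad H_*\le\bar{\mathsf H}+\varepsilon,\qquad\bar{\mathsf R}\le R_*+4\eta+2\sqrt{(\log K)/d}.$$
*The first and third inequalities also hold for marginal leakage and retain energy, respectively.*

The proof is in Appendix A.1.

### 3.2 From channels to profiles

A *profile* is a function $v(t)=\mathbb E(1-e^{-t\xi})$ on $[0,\infty)$, where $\xi\ge0$ is bounded and has mean one. For $N\ge2$, define
$$G_N(u)=u-\frac{1-(1-u)^N}{N},$$
$$\mathcal H_N(v)=\int_0^\infty G_N(v(t))\,\frac{dt}{t^2},\qquad\mathcal R_N(v)=\int_0^\infty-v''(t)\,(1-v(t))^{N-1}\,dt.$$
Both integrals are finite, since $G_N(u)=O(u^2)$, $v(t)\le\min(t,1)$ and $\int_0^\infty-v''=1$.

**Lemma 3.2 (Profile representation).** *Every channel, fixed or random, determines a random profile $v$, whose law does not depend on $K$, such that*
$$H_*=\mathbb E\,\mathcal H_K(v),\qquad R_*=\mathbb E\,\mathcal R_K(v),\qquad\log k-I_*\le\mathbb E\big[\mathcal H_{kK}(v)-\mathcal H_K(v)\big].$$

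*Proof.* It suffices to treat a fixed channel. Let $\nu=\sum_{z,y}Q_z(\cdot\mid y)$ and fix an output $s$. Let $w_{z,j}$ be the $\nu$-density of $Q_z(\cdot\mid c_{z,j})$ at $s$. As functions of $c$, these variables are bounded, independent, and identically distributed within each group. Put
$$W_z=\sum_jw_{z,j},\qquad W=\sum_zW_z,\qquad m_z=\mathbb Ew_{z,1},\qquad v_z(t)=\mathbb E(1-e^{-tw_{z,1}}).$$
Given $c$, the triple $(S,Z,J)$ has density $w_{z,j}/(kK)$. Therefore
$$\begin{aligned}
kK\,H_*&=\int\sum_z\mathbb E\Big[W_z\log W_z-\sum_jw_{z,j}\log w_{z,j}\Big]d\nu,\\
kK\,(\log k-I_*)&=\int\mathbb E\Big[W\log W-\sum_zW_z\log W_z\Big]d\nu,\\
kK\,R_*&=\int\sum_z\mathbb E\Big[\sum_jw_{z,j}^2/W_z\Big]d\nu.
\end{aligned}$$

Let $L_z(t)=\mathbb Ee^{-tW_z}=(1-v_z(t))^K$. By (1), the first expectation is $K\int G_K(v_z)\,t^{-2}dt$. Writing $1/W_z=\int_0^\infty e^{-tW_z}dt$ shows that the third is $K\int-v_z''(1-v_z)^{K-1}dt$. By (1) and the AM–GM inequality $\prod_zL_z\le\frac1k\sum_zL_z^k$, the second is
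$$\int_0^\infty\Big[\sum_z(1-L_z)-1+\prod_zL_z\Big]\frac{dt}{t^2}\le K\sum_z\int_0^\infty(G_{kK}-G_K)(v_z)\,\frac{dt}{t^2}.$$

Pairs $(z,s)$ with $m_z=0$ contribute nothing. For the others, $v(t)=v_z(t/m_z)$ is a profile, and each integral in $v_z$ equals $m_z$ times the same integral in $v$. Finally, $\int m_z\,d\nu=1$ for every $z$. Drawing $(z,s)$ from the probability measure $k^{-1}m_z(s)\,\nu(ds)$ gives the required random profile. ∎

### 3.3 Extremal profiles

In random binning, a given output is compatible with each codeword independently with probability $p$, and all compatible codewords are equally likely. Then $\xi$ equals $1/p$ with probability $p$ and is zero otherwise. The resulting profile is
$$v_p(t)=p(1-e^{-t/p}),\qquad0<p\le1.$$

**Lemma 3.3 (Random binning is optimal).** *Let $\lambda\in[1/k,1]$. For every profile $v$ there is $p\in(0,1]$ such that*
$$\mathcal H_K(v)-\lambda\mathcal H_{kK}(v)\ge\mathcal H_K(v_p)-\lambda\mathcal H_{kK}(v_p).$$

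*Proof.* Let $\Psi=G_K-\lambda G_{kK}$. The ratio
$$\frac{G_K'(u)}{G_{kK}'(u)}=\frac{1-(1-u)^{K-1}}{1-(1-u)^{kK-1}}$$
is the slope of the concave function $x\mapsto x^{(K-1)/(kK-1)}$ between $x=(1-u)^{kK-1}$ and $x=1$. It therefore increases with $u$, from $(K-1)/(kK-1)<1/k$ to $1$. Hence $\Psi$ decreases on some interval $[0,u_0]$ with $0<u_0\le1$, and increases on $[u_0,1]$.

We will choose $p$ so that $v_p(t)$ lies between $v(t)$ and $u_0$ for every $t$. Then $\Psi(v_p(t))\le\Psi(v(t))$, and integrating against $t^{-2}dt$ proves the lemma.

If $v(\infty)=\mathbb P(\xi>0)\le u_0$, take $p=v(\infty)$. Jensen's inequality conditional on $\xi>0$ gives $v\le v_p\le u_0$.

Otherwise, $v(t_0)=u_0$ for some $t_0>0$. The value $v_p(t_0)$ is continuous in $p$ and tends to zero as $p\to0$. Also $v_1(t_0)\ge v(t_0)$ by Jensen's inequality. So we can choose $p$ with $v_p(t_0)=u_0$. For $D=v-v_p$, the function
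$$e^{t/p}D'(t)=\mathbb E\big[\xi e^{t(1/p-\xi)}\big]-1$$
is convex and vanishes at zero. Its quotient by $t$ is nondecreasing, so the sign of $D'$ is nondecreasing on $(0,\infty)$. Since $D(0)=D(t_0)=0$, we get $D\le0$ on $[0,t_0]$ and $D\ge0$ on $[t_0,\infty)$. Thus $v\le v_p\le u_0$ before $t_0$, and $u_0\le v_p\le v$ after it. ∎

Two further estimates are proved in Appendices A.2 and A.3.

**Lemma 3.4 (Poisson approximation).** *For $N\ge2$ and $p\in(0,1]$, we have $|\mathcal H_N(v_p)-h(Np)|\le3/\sqrt N$.*

**Lemma 3.5 (Energy forces leakage).** *Every profile satisfies*
$$\mathcal H_{kK}(v)-\mathcal H_K(v)\le\log k-\frac{k-1}{2k}\Big(\mathcal R_K(v)-\frac2K\Big).$$

## 4 Theoretical Guarantees

In the theorems of this section, $k$ and $\alpha$ are fixed, $n$ and $q$ depend on $d$, and $d\to\infty$.

### 4.1 The exact frontier for feature unlearning

Define
$$\iota_k(\tau)=\log k+h(\tau)-h(k\tau),\qquad V_k(\lambda)=\inf_{\tau>0}\big[(1-\lambda)h(\tau)+\lambda\iota_k(\tau)\big].$$

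**Lemma 4.1 (Shape of the curve).** *The function $\iota_k$ decreases strictly from $\log k$ to $0$. Every $\tau>0$ attains $V_k(\lambda)$ for some $\lambda\in(1/k,1)$, while $V_k(\lambda)=\lambda\log k$ for $\lambda\le1/k$. As $\tau\to\infty$,*
$$h(\tau)=\log\tau+\frac1{2\tau}+O(\tau^{-2}),\qquad\iota_k(\tau)=\frac{k-1}{2k\tau}+O(\tau^{-2}).$$

The proof is in Appendix B.1.

**Theorem 4.1 (Exact frontier).** *Suppose $q\ge1$ and $nq=o(2^d/d^2)$. For every $\lambda\in[0,1]$,*
$$\inf_{(n,q)\text{-learners}}\ \sup_P\ \big[(1-\lambda)\mathsf H+\lambda\mathsf I\big]\longrightarrow V_k(\lambda).$$
*Moreover, for every $\tau>0$ and every sequence of such learners,*
$$\sup_P\mathsf I\le\iota_k(\tau)+o(1)\quad\Longrightarrow\quad\sup_P\mathsf H\ge h(\tau)-o(1).$$
*Algorithm 1 achieves $\mathsf I=\iota_k(\tau)$ and $\mathsf H\le h(\tau)$ on every instance.*

*Proof.* The last assertion is Proposition 5.1, and it gives the upper bound on the minimax value.

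For the lower bound, first let $\lambda\ge1/k$. Lemmas 3.2, 3.3 and 3.4 show that every channel satisfies
$$\begin{aligned}
(1-\lambda)H_*+\lambda I_*&\ge\lambda\log k+\mathbb E\big[\mathcal H_K(v)-\lambda\mathcal H_{kK}(v)\big]\\
&\ge\lambda\log k+\inf_{\tau>0}\big[h(\tau)-\lambda h(k\tau)\big]-\frac6{\sqrt K}\\
&=V_k(\lambda)-\frac6{\sqrt K}.
\end{aligned}$$
Put $\omega=nq2^{-d}=o(d^{-2})$ and $K=\lceil n/\sqrt\omega\rceil$. Then $K\to\infty$ and $\log K=O(d)$. For large $d$, Lemma 3.1 applies with $\eta\le(1+6k)\sqrt\omega=o(1/d)$, so $\varepsilon\to0$. It follows that
$$(1-\lambda)\bar{\mathsf H}+\lambda\bar{\mathsf I}\ge V_k(\lambda)-o(1),$$
uniformly over learners. The supremum over $P$ is at least this average.

For $\lambda<1/k$, the objective is at least $k\lambda$ times the objective with weight $1/k$. This gives the lower bound $\lambda\log k-o(1)$.

For the implication, apply the lower bound with the weight $\lambda<1$ that Lemma 4.1 associates with $\tau$. ∎

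**Remark 4.1 (The ends of the curve).** For $\lambda\le1/k$, the release $S=X$ attains $V_k(\lambda)$. Taking $\lambda=1/k$ shows that $\sup_P\mathsf H\to0$ forces $\sup_P\mathsf I\to\log k$. At the other end, the limiting price of leakage $\mu$ is
$$\log\frac{k-1}{2k\mu}+O(\mu)\quad\text{nats, as }\mu\to0.$$
Exact independence is therefore incompatible with a loss that stays bounded as $d$ grows.

### 4.2 The limit for squared loss

**Theorem 4.2 (Sharp energy bound).** *Suppose $n,q\le2^{o(d)}$. For every $(n,q)$-learner there is an instance on which*
$$\mathsf R\le\frac{2k}{k-1}\,\mathsf I+o(1),$$
*where the error term is uniform over learners. For $q\ge1$, the constant cannot be decreased.*

*Proof.* Lemmas 3.2 and 3.5 give $R_*\le\frac{2k}{k-1}I_*+2/K$. Take $K=nd^2$. Then $\log K=o(d)$ and $\eta=O(d^{-2})$, so every error term in Lemma 3.1 tends to zero. The inequality holds on average over $P^c$, and hence for some $c$.

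By Proposition 5.1, Algorithm 1 has $\mathsf R\ge(1-e^{-\tau})/\tau$ and $\mathsf I=\iota_k(\tau)$ on every instance. Given $C<2k/(k-1)$, Lemma 4.1 provides a $\tau$ for which $\mathsf R-C\mathsf I$ exceeds a positive constant independent of $P$ and $d$. ∎

Thus, for $q\ge1$ and the objective $(1-\lambda)(1-\mathsf R)+\lambda\mathsf I$, a constant release is asymptotically minimax exactly when $\lambda\ge2k/(3k-1)$. For a binary feature, the threshold is $4/5$.

### 4.3 The limit for marginal data unlearning

If $P_r$ and $P_u$ are known and occupy disjoint cells, a model can keep each retain input and replace each forget input by a fresh draw from $P_r$. This gives $\mathsf I_\alpha=0$ and $\mathsf R^r=1$. A learner, by contrast, must sacrifice utility on the retain distribution.

**Theorem 4.3 (Sharp retain bound).** *Suppose $n,q\le2^{o(d)}$. For every blind $(n,q)$-learner there is an instance on which*
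$$\mathsf R^r\le\frac8{\alpha^2}\,\mathsf I_\alpha+o(1),$$
*where the error term is uniform over learners. For $q\ge1$ and every $\alpha\in(0,1]$, the constant $8$ cannot be decreased.*

The inequality is proved in Appendix B.2. Sharpness follows from Proposition 5.2.

### 4.4 Smaller and larger budgets

**Proposition 4.1 (The other two regimes).**

1. *If $q=0$ and $n\le2^{o(d)}$, every learner satisfies*
$$\frac{\sup_P\mathsf I}{\log k}+\frac{\sup_P\mathsf H}{d\log2}\ge1-o(1).$$
*Releasing $Y$ with a fixed probability, and an erasure symbol otherwise, makes the left side at most $1$.*
2. *If $nq/2^d\to\infty$, some learner has $\mathsf H=0$ on every instance and $\sup_P\mathsf I\to0$.*

The proof is in Appendix B.3. The first likelihood evaluation therefore reduces the worst-case cost of any fixed leakage in $(0,\log k)$ from order $d$ to a constant. Further samples and evaluations bring no asymptotic gain until $nq$ reaches order $2^d/d^2$.

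## 5 Algorithm Design

### 5.1 Feature unlearning by Poisson hashing

Let $F_\mu^{-1}$ be the quantile function of $\mathrm{Poisson}(\mu)$, so that $\int_0^1F_\mu^{-1}=\mu$. For small $\mu$, it is close to the indicator of an interval of length $\mu$. Roughly, the algorithm spreads each cell over a random arc whose length is proportional to the probability of that cell.

> **Algorithm 1: Poisson hashing with parameter $\tau>0$**
>
> *Model.* Draw independent uniform shifts $\theta_{z,y}\in[0,1)$ for all $z,y$.
>
> *Release on input $(x,z)$.*
> 1. Set $y=\operatorname{sign}x$ and use one query to obtain $\mu=\tau p_z(y)$.
> 2. Draw $U\in[0,1)$ with density $F_\mu^{-1}/\mu$.
> 3. Return $S=\theta_{z,y}+U\bmod1$.

The model is a random table that does not depend on the data, and each release reads one entry.

**Proposition 5.1 (Performance of hashing).** *On every instance, Algorithm 1 satisfies*
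$$\mathsf I=\iota_k(\tau),\qquad\mathsf H\le h(\tau),\qquad\mathsf R\ge\frac{1-e^{-\tau}}\tau.$$

*Proof.* Put $N_{z,y}(s)=F^{-1}_{\tau p_z(y)}(s-\theta_{z,y}\bmod1)$. Given $\theta$, the triple $(S,Z,Y)$ has density $N_{z,y}(s)/(k\tau)$. For fixed $s$, the $N_{z,y}$ are independent Poisson variables with means $\tau p_z(y)$. So $N_z=\sum_yN_{z,y}$ and $N=\sum_zN_z$ are Poisson with means $\tau$ and $k\tau$.

A Poisson variable $M$ with mean $\mu$ satisfies $\mathbb E[M\log M]=\mu h(\mu)$. Hence
$$H(Z\mid S,\theta)=\frac1{k\tau}\mathbb E\Big[N\log N-\sum_zN_z\log N_z\Big]=h(k\tau)-h(\tau),$$
$$\mathsf H=\frac1{k\tau}\sum_z\mathbb E\Big[N_z\log N_z-\sum_yN_{z,y}\log N_{z,y}\Big]\le h(\tau).$$

Given $N_z=m$, the vector $\sum_yN_{z,y}\,y$ is distributed as a sum of $m$ independent draws from $p_z$. Its expected squared norm is at least $md$. Therefore
$$\mathsf R=\frac1{k\tau d}\sum_z\mathbb E\frac{|\sum_yN_{z,y}\,y|^2}{N_z}\ge\frac{\mathbb P(N_1\ge1)}\tau.\qquad∎$$

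### 5.2 A blind variant for data unlearning

Let $A=\{y:p_r(y)>0,\ p_u(y)\le2p_r(y)\}$ and $\rho=p_r(A)$. Since $p_r(A^c)\le\frac12p_u(A^c)$, we have $\rho\ge\frac12$. If the input cell lies in $A$, run Algorithm 1 with $z=r$. Otherwise release a uniform point of $[0,1)$. This model is blind and uses one query.

**Proposition 5.2 (Performance of blind hashing).** *As $\tau\to\infty$, uniformly in $P$ and $d$,*
$$\mathsf I_\alpha\le(1+o(1))\frac{\alpha^2\rho}{8\tau},\qquad\mathsf R^r\ge\frac\rho\tau\Big(1-\frac1\tau\Big).$$

The proof is in Appendix C.

## Conclusion

The barycenter of [1] removes a feature without losing lifted information. In the worst case, no learner with $nq=o(2^d/d^2)$ approaches this guarantee, whatever its architecture or regularizer. Its best possible trade-off is the Poisson curve, and hashing attains that curve. These results are minimax over all absolutely continuous laws. Structured families can be much easier, and any uniform improvement over hashing within this budget must rely on such structure.

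**Open problems.**

1. **The full energy frontier.** Theorems 4.2 and 4.3 determine the slope at zero leakage. What is the rest of each curve?
2. **Unequal groups.** The AM–GM step in Lemma 3.2 is tight for equal group probabilities. What is the frontier for a general prior?
3. **Computational barriers.** Does the same curve limit polynomial-time learners on a family that is statistically easy to learn?

## Appendix A: Supplementary material for Section 3

### A.1 Proof of Lemma 3.1

*Step 1: An ideal run.* Draw the codeword indices of the training points first, and relabel each group so that these indices exceed $K$. This preserves the joint law of $P^c$ and the training set. Call a codeword *hidden* if its index is at most $K$, and *visible* otherwise. Cells have unit volume, so a query returns only the number of codewords of each group in the queried cell, divided by $K+n$.

Let $J\in[K+n]$ be the index of the test point. Set $J'=J$ if $J\le K$, and otherwise draw $J'$ uniformly from $[K]$. Define an ideal run with the same training set and random seeds as the real one:

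- Training queries count only the visible codewords.
- The test point lies in the cell of $Y'=c_{Z,J'}$, with the same absolute coordinates as $X$.
- Release queries count only the visible codewords and $c_{Z,J'}$.

Denote its outputs by $\theta',S'$. The visible codewords and $\theta'$ are jointly independent of the hidden codewords and $(Z,J')$. Given them, $S'$ is the output of a fixed channel applied to $(Y',Z)$. This defines our random channel.

*Step 2: Agreement.* Condition on $(Z,J')$. The ideal training queries are independent of all hidden codewords. The ideal release queries and $Y'$ are independent of all hidden codewords other than $c_{Z,J'}$. By a union bound, the probability that one of these at most $2q+1$ cells contains an uncounted codeword is at most $(2q+1)kK2^{-d}$. Also $\mathbb P(J\ne J')\le n/K$.

Let $\hat J$ be the least index with $c_{Z,\hat J}=Y$. Outside the two events above, the runs receive the same answers at every step. So, conditionally on each value of $Z$, with probability at least $1-\eta$,
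$$(\hat J,Y,\theta,S)=(J',Y',\theta',S').$$

*Step 3: Entropies.* Given $(c,Z)$, the variables $\hat J$ and $Y$ determine each other. Applying (2) to $J'$ given $(c,\theta',S',Z)$ yields $H_*\le\bar{\mathsf H}+\varepsilon$. Applying it to $Z$ given $(c,\theta,S)$ yields $I_*\le\bar{\mathsf I}+\varepsilon$.

*Step 4: Energy.* Use the optimal estimator of the real run in the ideal run. Its squared error is always at most $4d$, so $\bar{\mathsf R}$ exceeds the ideal explained energy by at most $4\eta$. For any posterior weights $\pi_j$,
$$\Big|\sum_j\pi_jc_{Z,j}\Big|^2\le d\sum_j\pi_j^2+\max_{i<j\le K}|\langle c_{Z,i},c_{Z,j}\rangle|.$$
Each inner product is a sum of $d$ independent signs. The subgaussian maximal inequality bounds the expected maximum by $\sqrt{2d\log K^2}$. This proves the third inequality.

Since Step 2 holds for each value of $Z$, Step 3 also applies to the auditing bit, and Step 4 applies conditionally on $Z=r$. ∎

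### A.2 Proof of Lemma 3.4

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. By (1) and symmetry,
$$\mathcal H_N(v)=\mathbb E\Big[\xi_1\log\frac{\xi_1+\dots+\xi_N}{\xi_1}\Big].$$
Hence $\mathcal H_N(v_p)=f(N-1)$, where $f(m)=\mathbb E\log(1+\mathrm{Bin}(m,p))$. We have
$$0\le f(m+1)-f(m)\le p\,\mathbb E\frac1{1+\mathrm{Bin}(m,p)}\le\frac1{m+1}.$$
For $M\sim\mathrm{Poisson}(N)$, thinning gives $h(Np)=\mathbb Ef(M)$. Moreover, $\mathbb E(M-N+1)^2=N+1$ and $\mathbb E(M+1)^{-2}\le2/N^2$. By Cauchy–Schwarz,
$$|\mathbb Ef(M)-f(N-1)|\le\mathbb E\Big[|M-N+1|\Big(\frac1{M+1}+\frac1N\Big)\Big]\le\frac{(1+\sqrt2)\sqrt{N+1}}N\le\frac3{\sqrt N}.\qquad∎$$

### A.3 Proof of Lemma 3.5

*Step 1: Change of variable.* Let $t(u)$ be the inverse of $v$. Set $a(u)=v'(t(u))$ for $u<v(\infty)$, and $a(u)=0$ for larger $u$. Then $a$ is continuous and $a(0)=1$. The function $v'(t)=\mathbb E[\xi e^{-t\xi}]$ is decreasing and log-convex, so $a'=v''/v'$ is negative and nondecreasing below $v(\infty)$. Thus $a$ is convex and nonincreasing on $[0,\infty)$, and $b(u)=(1-a(u))/u$ is nonincreasing.

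Substituting $u=v(t)$ and integrating by parts gives
$$\mathcal R_K(v)=(K-1)\int_0^1(1-a(u))(1-u)^{K-2}\,du.\tag{4}$$
Similarly, with $g(u)=(G_{kK}-G_K)'(u)=(1-u)^{K-1}-(1-u)^{kK-1}$,
$$\mathcal H_{kK}(v)-\mathcal H_K(v)=\int_0^{v(\infty)}\frac{g(u)}{t(u)}\,du.$$

*Step 2: Convexity.* Since $t(u)=\int_0^udx/a(x)$, the ratio $u/t(u)$ is the harmonic mean of $a$ on $[0,u]$. It is at most the arithmetic mean, which by convexity is at most $(1+a(u))/2$. So $1/t(u)\le1/u-b(u)/2$. The right side is nonnegative on all of $(0,1]$, and therefore
$$\mathcal H_{kK}(v)-\mathcal H_K(v)\le\int_0^1\frac{g(u)}u\,du-\frac12\int_0^1g(u)b(u)\,du.$$

*Step 3: The two integrals.* The first is $\sum_{j=K}^{kK-1}1/j\le\log k+\frac{k-1}{kK}$.

For the second, consider the probability density $K(K-1)u(1-u)^{K-2}$ on $[0,1]$. By (4), $b$ has mean $K\mathcal R_K(v)$ under it. Both $b$ and
$$\frac{g(u)}{u(1-u)^{K-2}}=\sum_{i=1}^{(k-1)K}(1-u)^i$$
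are nonincreasing, so their covariance under this density is nonnegative. This says that
$$\int_0^1gb\ge K\mathcal R_K(v)\int_0^1g=\frac{k-1}k\mathcal R_K(v).$$
Combining the two estimates proves the lemma. ∎

## Appendix B: Supplementary material for Section 4

### B.1 Proof of Lemma 4.1

Take expectations in $\log(1+N)=\int_0^\infty e^{-t}(1-e^{-tN})\,dt/t$, substitute $u=1-e^{-t}$, and differentiate in $\tau$. This gives
$$h'(\tau)=\int_0^1\chi(u)e^{-\tau u}\,du,\qquad\chi(u)=\frac u{-\log(1-u)}.$$
The function $\chi$ is positive and decreasing, with $\chi(u)=1-u/2+O(u^2)$. Hence $h'(\tau)=\tau^{-1}-\frac12\tau^{-2}+O(\tau^{-3})$. Jensen's inequality, applied to $\tau h(\tau)=\mathbb E[N\log N]$ and to the definition of $h$, gives $\log\tau\le h(\tau)\le\log(1+\tau)$. This fixes the constant of integration and proves both expansions.

Next, $h'$ is strictly decreasing, while $\tau h'(\tau)=\int_0^\tau\chi(x/\tau)e^{-x}dx$ is strictly increasing. Therefore
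$$\ell(\tau):=\frac{h'(\tau)}{kh'(k\tau)}\in(1/k,1).$$
In particular $\iota_k'<0$.

Substituting $u=e^y$ gives
$$h'(e^x)=\int_{-\infty}^0\exp\Big(2y-e^{x+y}-\log\sum_{j\ge1}\frac{e^{jy}}j\Big)\,dy.$$
The exponent is jointly concave in $(x,y)$. By Prékopa's theorem, $\log h'(e^x)$ is concave in $x$, so $\ell$ is nondecreasing.

The derivative of $(1-\lambda)h(\sigma)+\lambda\iota_k(\sigma)$ in $\sigma$ is $kh'(k\sigma)(\ell(\sigma)-\lambda)$. For $\lambda=\ell(\tau)$, the minimum is therefore attained at $\sigma=\tau$. For $\lambda\le1/k$, the derivative is positive and the infimum is the limit $\lambda\log k$ at zero. ∎

### B.2 Proof of Theorem 4.3

*Step 1: Reduction to one output.* Use the notation from the proof of Lemma 3.2. At a fixed $s$, the output densities $A=W_r/K$ and $B=W_u/K$ are independent, with means $m_r$ and $m_u$. Put $\gamma=\alpha/2$ and $\beta=1-\gamma\ge\gamma$. By (3),
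$$j\big(A,(1-\alpha)A+\alpha B\big)\ge\frac{\alpha^2}8\,\frac{(A-B)^2}{\beta A+\gamma B}=\frac{\alpha^2}{8\beta\gamma}\Big(\gamma A+\beta B-\frac{AB}{\beta A+\gamma B}\Big).\tag{5}$$
Let $v$ be the profile of the retain group at $s$. We claim that
$$\mathbb E\frac{AB}{\beta A+\gamma B}\le\frac K{K-1}\Big(\beta m_u+\gamma m_r\big(1-\beta\mathcal R_K(v)\big)\Big),\tag{6}$$
where the second term is read as zero if $m_r=0$.

*Step 2: Proof of (6).* If either mean is zero, the left side vanishes, and the right side is nonnegative by (4). Otherwise, by homogeneity, assume $m_r=1$ and write $m=m_u$. The fraction is concave in $B$, so replacing $B$ by $m$ can only increase its expectation. With $\kappa=K\gamma m/\beta$, the left side of (6) is at most
$$\frac m\beta\,\mathbb E\frac{W_r}{W_r+\kappa}=\frac{Km}\beta\int_0^\infty v'(1-v)^{K-1}e^{-\kappa t}dt\le\frac K\beta\int_0^\infty v'\,mxy\,dt,$$
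where $x=e^{-(K-1)v(t)}$ and $y=e^{-\kappa t}$. The AM–GM inequality with weights $\gamma,\ \beta-\gamma,\ \gamma$ gives
$$mxy\le\gamma\,v'x^{1/\beta}+(\beta-\gamma)\,mx^{1/\beta}+\gamma\,\frac{m^2}{v'}\,y^{1/\gamma}.$$

Multiply by $Kv'/\beta$ and integrate. Let $a$ be as in Appendix A.3, and let $T$ be exponential with rate $K-1$. The three terms contribute at most
$$\frac K{K-1}\gamma\,\mathbb Ea(\beta T),\qquad\frac K{K-1}(\beta-\gamma)m,\qquad\gamma m.$$
Since $a$ is convex and nonincreasing with $a(0)=1$,
$$a(\beta T)\le\gamma+\beta a(T)\le\gamma+\beta a(1-e^{-T}).$$
The variable $1-e^{-T}$ has density $(K-1)(1-u)^{K-2}$. By (4), $\mathbb Ea(\beta T)\le1-\beta\mathcal R_K(v)$, which proves (6).

*Step 3: Integration.* We have $\int m_r\,d\nu=\int m_u\,d\nu=1$ and $\int m_r\mathcal R_K(v)\,d\nu=R^r_*$. Thus (5) and (6) give
$$I_{\alpha*}\ge\frac{\alpha^2}{8\beta\gamma}\Big(1-\frac K{K-1}(1-\beta\gamma R^r_*)\Big)\ge\frac{\alpha^2}8\Big(R^r_*-\frac1{\beta\gamma(K-1)}\Big).$$
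Apply Lemma 3.1 with $K=nd^2$, as in the proof of Theorem 4.2. ∎

### B.3 Proof of Proposition 4.1

*Part 1.* Let $K_0=n^2d^2$, and consider $K_0\le K\le2^d/d^2$. Two training indices in the same group coincide with probability at most $kn^2/K$. In the ideal run of Appendix A.1, replace each training point with a repeated index by a fresh uniform point. The ideal training set is then i.i.d. uniform on the cube.

Since $q=0$, the law of the resulting channel does not depend on $K$. The coupling fails with probability $O(d^{-2})$, so the two entropy inequalities of Lemma 3.1 hold with error $o(1)$, uniformly over this range of $K$. By Lemma 3.2, a single random profile satisfies, for all these $K$,
$$\log k-\sup_P\mathsf I-o(1)\le\mathbb E\mathcal H_{kK}(v)-\mathbb E\mathcal H_K(v),\qquad\mathbb E\mathcal H_K(v)\le\sup_P\mathsf H+o(1).$$

Let $m$ be the largest integer with $K_0k^m\le2^d/d^2$. Sum the first inequality over $K=K_0k^i$ for $0\le i<m$. The right side telescopes, and the second inequality gives
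$$m\big(\log k-\sup_P\mathsf I-o(1)\big)\le\sup_P\mathsf H+o(1).$$
Since $m\log k=(1-o(1))\,d\log2$, the lower bound follows. Releasing $Y$ with probability $\pi$ gives $\mathsf I\le\pi\log k$ and $\mathsf H\le(1-\pi)d\log2$.

*Part 2.* It suffices that the model can draw, for each $z$, a vector $\tilde Y_z$ whose law given $\theta$ has expected total variation distance $o(1)$ from $p_z$, uniformly in $P$. Draw these independently, overwrite $\tilde Y_Z$ by $Y$, and release the list. Then $\mathsf H=0$. The list can be coupled, with probability $1-o(1)$, to a draw from $\bigotimes_zp_z$ that is independent of $(Z,\theta)$. So $\mathsf I\to0$ by (2).

Let $\omega=nq2^{-d}\to\infty$, and let $\hat p_z$ be the empirical law of the cells in group $z$. If $n\ge2^d\sqrt\omega$, sample from $\hat p_z$. Its expected distance from $p_z$ is at most $\sqrt{2^d/n}\to0$.

Otherwise $q>\sqrt\omega$. Put $D=q\omega^{-1/4}$, which is at least $4$ for large $d$, and let $g_z=(\hat p_z+2^{-d})/2$. For up to $\lfloor q/k\rfloor$ rounds, propose $y\sim g_z$ and accept it with probability $\min\{1,p_z(y)/(Dg_z(y))\}$. Return a fixed vector if every round fails.

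Let $\delta_z$ be the $p_z$-mass of $\{p_z>Dg_z\}$. A cell in this set has $p_z(y)>D2^{-d-1}$ and $\hat p_z(y)<p_z(y)/2$. By Chebyshev's inequality,
$$\mathbb E\delta_z\le\frac{2^{d+3}}{nD}=8\omega^{-3/4}.$$
An accepted proposal has law within $\delta_z$ of $p_z$, and each round succeeds with probability at least $(1-\delta_z)/D$. Since $q/D\to\infty$, the probability that every round fails tends to zero. ∎

## Appendix C: Supplementary material for Section 5

**Proof of Proposition 5.2.** Fix $s$. With independent $N_y\sim\mathrm{Poisson}(\tau p_r(y))$, the two output densities are
$$W_z=p_z(A^c)+\sum_{y\in A}\frac{p_z(y)}{\tau p_r(y)}N_y,\qquad z\in\{r,u\}.$$
Each has mean one. The coefficients are at most $2/\tau$, so the Poisson cumulant formula gives $\mathbb E(W_z-1)^4=O(\tau^{-2})$. By the definition of $A$,
$$\mathbb E(W_u-W_r)^2=\sum_{y\in A}\frac{(p_u(y)-p_r(y))^2}{\tau p_r(y)}\le\frac\rho\tau.$$

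If both densities are within $\tau^{-1/8}$ of one, (3) bounds the Jensen–Shannon integrand by $(1+o(1))\alpha^2(W_u-W_r)^2/8$. The complementary event has probability $O(\tau^{-3/2})$. By the last inequality in (3) and Cauchy–Schwarz, it contributes $O(\tau^{-5/4})$. Since $\rho\ge\frac12$, this proves the leakage bound.

For the energy, put
$$M=\sum_{y\notin A}p_r(y)\,y+\frac1\tau\sum_{y\in A}N_y\,y,\qquad T=M-\mathbb EM.$$
Then $d\,\mathsf R^r=\mathbb E[|M|^2/W_r]$, and pointwise $|M|^2/W_r\ge2\langle M,T\rangle-W_r|T|^2$. The second and third Poisson cumulants give
$$\mathbb E\langle M,T\rangle=\mathbb E|T|^2=\frac{d\rho}\tau,\qquad\mathbb E\big[(W_r-1)|T|^2\big]=\frac{d\rho}{\tau^2}.$$
Hence $\mathsf R^r\ge\rho/\tau-\rho/\tau^2$. ∎
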